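# Trimmed Scores Give Jaeckel's Dispersion Exponentially Many Local Minima in Gaussian Designs of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Jaeckel's rank dispersion with $N$ observations and $q$ Gaussian regressors, where $(\log N)^2\ll q\ll\sqrt N/\log N$. The score function is odd, continuous and piecewise smooth, and is then cut to zero in both tails, which creates two downward jumps. The error density is uniformly continuous and positive at the trimming quantiles, and the population dispersion has positive curvature at the true slope. We prove that, with probability tending to one, a ball of radius of order $\sqrt{q/N}$ about the true slope contains at least $e^{\kappa q}$ local minimizers. The local minimizers in that ball form a cluster whose diameter has exact order $q/N$. If the scores were monotone before trimming, their number is also at most $e^{Cq}$.

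## LIST OF SYMBOLS AND NOTATION

The Euclidean norm is $|\cdot|$, and $B(\beta,r)$ is a closed ball. The letters $C$ and $\kappa$ denote positive constants which may change from line to line but never depend on $N$ or $q$. Throughout, $N$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. A $\delta$-net of a set comes within $\delta$ of each of its points. The sign § closes a statement or a proof.

| Symbols | Defined in |
|---|---|
| $\alpha,\tau,J_0,x_\pm,\gamma_0,\gamma,\varepsilon,h,B,r_j,\Gamma,W,T_\pm,\mathcal P,D_\eta$ | Section 2.1 |
| $Q_H^\pm,V_H$, level, regular | Section 2.2 |
| $\mathcal M,\beta_*,r_*$ | Section 2.3 |
| $\Psi,\beta^\eta,\sigma^\eta,\lambda,G,\mathcal F$ | Section 3.2 |

## CHAPTER 1. INTRODUCTION

### 1.1 Description of the Problem

Consider the model $Y_i=c_i^T\beta_0+e_i$, $i=1,\dots,N$, with $\beta_0\in\mathbb R^q$ and any intercept absorbed in the errors. Jaeckel [7] estimates $\beta_0$ by minimizing

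$$D(\beta)=\sum_{k=1}^N J\Big(\frac k{N+1}\Big)z_{(k)}(\beta),\qquad z_i(\beta)=Y_i-c_i^T\beta, \tag{1.1}$$

where $z_{(k)}$ is the $k$th smallest residual. For increasing $J$ the function $D$ is convex. The report [14] counts the resulting ease of computation among the reasons for using the estimator.

The consistency theorem of [14] concerns a different class of scores. They must vanish outside an interval $(\alpha,1-\alpha)$, and they may jump. The direct way to meet this requirement is to cut off the tails of a familiar score function, such as the Wilcoxon score, the Cauchy score $\sin(2\pi u-\pi)$, or one of the kink scores of that report. Convexity is then lost, although the population dispersion typically still has a nondegenerate minimum at $\beta_0$.

We ask what this trimming does to the sample dispersion. *How many local minima does a typical sample produce near the true slope, and how much do they disagree about which observations to trim?*

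### 1.2 Earlier Work

The closest work is that of Tu, Wu, Zhang and Zhou [16]. They show that non-monotone scores make (1.1) non-convex. Allowing jumps and growing $q$, they prove that some stationary point has a Bahadur representation, and they give an algorithm for locating such a point. These results concern a particular stationary point rather than the set of all local minima. Černý, Rada, Antoch and Hladík [2] minimize non-convex rank criteria exactly by enumerating $O(N^{2q})$ cells.

For smooth redescending M-estimators, Mei, Bai and Montanari [9] prove that there is a single local minimum in a fixed ball once $N$ exceeds a multiple of $q\log N$. Montanari and Saeed [10] study this phenomenon when $q$ is proportional to $N$.

Multiple minima are known for other criteria. Reeds [13] counts the false maxima of the Cauchy likelihood, and Krivulin [8] the local minima of least median of squares. Wang, Díaz and Jiang [17] use Kac–Rice moment calculations to count minima of a nonsmooth empirical loss near population saddle points. The minima found below lie at a nondegenerate population *minimum*, and our proof does not compute moments of their number.

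### 1.3 Outline of Results

All results assume Gaussian regressors, $(\log N)^2\ll q\ll \sqrt N/\log N$, and the conditions on scores and errors in Section 2.1. Chapter 2 shows that the local minimizers within $O(\sqrt{q/N})$ of $\beta_0$ lie within $O(q/N)$ of each other.

Chapter 3 contains the main result, Theorem 3.1. With probability tending to one, this cluster contains $e^{\kappa q}$ local minimizers, any two of which disagree about the trimming of at least $\kappa q$ observations. The trimming proportion may be any fixed number in $(0,\frac12)$, however small.

The method is to give each observation a small artificial bias for or against being trimmed. Every global minimizer of the biased criterion turns out to be an exact local minimizer of $D$, and random biases produce exponentially many different ones.

Three ideas are borrowed:

- The exchange argument in Lemma 3.1 resembles those used for least trimmed squares [5] and $k$-means [15].
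- The switching thresholds in Lemma 3.3 come from the isolation lemma [11].
- Perturbing the data to find many near-optimal states is familiar from spin glass theory [3].

## CHAPTER 2. LOCATION OF THE LOCAL MINIMA

### 2.1 Model and Assumptions

**Assumptions**

**C1:** The $c_i$ are iid $N(0,I_q)$ and independent of the errors.

**C2:** $q/(\log N)^2\to\infty$ and $q\log N/\sqrt N\to0$.

**J1:** $J=J_0$ on $(\alpha,1-\alpha)$ and $J=0$ elsewhere, where $0<\alpha<\frac12$. The function $J_0$ is continuous and piecewise $C^1$ on $[0,1]$ with bounded derivative. It satisfies $J_0(1-u)=-J_0(u)$ and equals a constant $\tau>0$ on $[1-\alpha,1]$.

**F1:** The errors are iid with cdf $F$ and a uniformly continuous density $f$, which is positive at $x_-=F^{-1}(\alpha)$ and $x_+=F^{-1}(1-\alpha)$.

**F2:** With $\gamma_0=\int J_0'(F(x))f(x)^2dx$, we have $\gamma:=\gamma_0-\tau f(x_-)-\tau f(x_+)>0$.

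Any nonsingular Gaussian design reduces to C1 by a linear change of parameter, because the scores sum to zero. If $f$ has finite Fisher information, integration by parts gives $\gamma=-\int J(F)f'$, the constant in Jaeckel's variance formula. Thus trimmed Wilcoxon, kink and Cauchy scores satisfy the assumptions for normal, logistic and $t$ errors.

By equivariance we take $\beta_0=0$. For a constant $A$, put

$$\varepsilon=q/N,\qquad h=\varepsilon q^{1/4}(\log N)^{1/2},\qquad r_j=2^{-j}A\sqrt{q/N},\qquad B=B(0,r_0).$$

By C2, $\varepsilon\log N\ll h\ll\varepsilon\sqrt q$.

Let $\Gamma_0=\{0\}$. For $j\ge1$ let $\Gamma_j\subset B$ be an $r_j/2$-net of $B$ with at most $(5r_0/r_j)^q$ points. Let $\Gamma$ be the union of the $\Gamma_j$ with $r_j\ge N^{-4}$. It is an $N^{-4}$-net with at most $N^{5q}$ points, and almost surely no residuals are tied at any of them.

Put $\ell=\lfloor\alpha(N+1)\rfloor$. For $y\in\mathbb R^N$, let $T_+(y)$ be the sum of the $\ell$ largest coordinates, let $T_-(y)=T_+(-y)$, and let $W(y)=\sum_kJ_0(k/(N+1))y_{(k)}$.

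Let $\mathcal P$ be the set of vectors with $\ell$ entries $1$, $\ell$ entries $-1$, and the rest $0$. Then
$$T_+(y)+T_-(y)=\max_{\sigma\in\mathcal P}\sigma\cdot y.$$
A maximizing $\sigma$ for $y=z(\beta)$ is called a *trimming pattern* at $\beta$. For a *bias* $\eta\in\mathbb R^N$ define

$$D_\eta(\beta)=W(z(\beta))-\tau T_+(z(\beta)+\eta)-\tau T_-(z(\beta)+\eta). \tag{2.1}$$

Then $D_0=D$.

Write $J_0=J_1-J_2$ with $J_2(u)=u\sup|J_0'|$, and correspondingly $W=W_1-W_2$. Both $J_1$ and $J_2$ are nondecreasing, so $D_\eta$ is a linear combination of four convex functions of $\beta$. The same combination of subgradients of these four functions will be called a *slope* of $D_\eta$.

If $P$ and $Q$ are convex and $P-Q$ has a local minimum at $\beta$, then every subgradient of $Q$ at $\beta$ is a subgradient of $P$. Hence $0$ is a slope at every local minimizer of $D_\eta$.

We need the following form of an inequality of Giné, Latała and Zinn [4]; see also [6].

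**Theorem.** Let $X_i$ be iid, and let $\psi$ be a bounded symmetric kernel with $E\psi(x,X_1)=0$ for all $x$. Put
$$\Lambda_1^2=N^2E\psi(X_1,X_2)^2,\qquad \Lambda_2^2=N\sup_xE\psi(x,X_1)^2,\qquad \Lambda_3=\sup|\psi|.$$
For a universal constant $L$ and all $u\ge1$,

$$P\Big(\Big|\sum_{i<j}\psi(X_i,X_j)\Big|>L(\Lambda_1u+\Lambda_2u^{3/2}+\Lambda_3u^2)\Big)\le Le^{-u}.\quad § \tag{2.2}$$

### 2.2 Preliminary Results

Split the indices into two fixed halves. Let $I$ be a compact interval centered at $x_+$ such that, on a neighborhood of $I$, $f$ varies by a factor of at most 2.

**Lemma 2.1** The following hold w.o.p.

(a) $|c_i|\le2\sqrt q$ and $|c_i-c_j|\ge\sqrt q$ for all $i\ne j$.

(b) Uniformly in $i$ and $|\beta|\le4r_0$, we have $z_i(\beta)=e_i+o(1)$, and the rank $R_i(\beta)$ is $N(F(e_i)+o(1))$ however ties are broken. This remains true if $e_i$ alone is moved by at most $h$. The $\ell$th largest and $\ell$th smallest residuals are $x_\pm+o(1/\log N)$.

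(c) For all $\beta\in B$, an interval of length $d\ge h/16$ contains at most $CNd$ residuals. If it lies in $I$, it contains at least $\kappa Nd$.

(d) For each half $H$ and all $\beta\in B$, $\sum_{i\in H}J(R_i(\beta)/(N+1))^2\ge\kappa N$. Also $|\nabla D(0)|\le2\sup|J|\sqrt{qN}$. §

*Proof* Part (a) follows from chi-square tail bounds, since $q\gg\log N$. It gives $|c_i^T\beta|=O(q/\sqrt N)=o(1/\log N)$. The empirical cdf of the errors is w.o.p. uniformly within $N^{-1/4}$ of $F$, and (b) follows.

The sets $S=\{(c,e):e-c^T\beta\in[x,x']\}$ form a class of VC dimension $O(q)$. By the relative deviation inequalities [1, Theorem 5.1], w.o.p. every such set contains between $\frac12NP(S)-Cq\log N$ and $2NP(S)+Cq\log N$ observations. Since $Nh\gg q\log N$, this gives (c).

On an interval just below $1-\alpha$ we have $J\ge\tau/2$. In each half, w.o.p. a fixed positive fraction of the $F(e_i)$ lie in the middle third of that interval. So (b) gives the first part of (d). Finally, given the errors, $\nabla D(0)$ is centered normal with covariance $\sum_kJ(k/(N+1))^2I_q$. §

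The next lemma is a dimension-free form of the usual convexity argument (cf. [12]). Its constants depend only on an upper bound for $b$.

**Lemma 2.2** Let $P$ be convex on $\mathbb R^d$, let $b\ge0$, and let $0<\delta<1/10$.

(a) If $|P(x)-b|x|^2/2|\le\delta$ on a $\delta$-net contained in $B(0,5)$, then this difference is at most $C\delta$ on $B(0,4)$.

(b) If the difference is at most $\delta$ on $B(0,3)$, then every subgradient of $P$ at $x\in B(0,2)$ is within $C\sqrt\delta$ of $bx$. §

*Proof* Comparing support functions shows that the convex hull of the net contains $B(0,5-\delta)$. So $P\le C$ there. If $x_0$ is a net point within $\delta$ of $0$, then $P(x)\ge2P(x_0)-P(2x_0-x)\ge-C$ on $B(0,4.7)$. Hence $P$ is $C$-Lipschitz on $B(0,4.2)$, which gives (a).

For (b), a subgradient $g$ at $x$ satisfies $(g-bx)^Tt\le b|t|^2/2+2\delta$ for $|t|\le1$. Maximize over $|t|=\sqrt\delta$. §

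We now show that the continuous part of the scores contributes a nearly quadratic function, even over very short distances. We abbreviate $W(z(\beta))$ to $W(\beta)$.

**Lemma 2.3** For each fixed $\delta>0$, w.o.p., for all $\beta\in\Gamma$ and $|t|\le3r_0$,

$$\big|W(\beta+t)-W(\beta)-\nabla W(\beta)^Tt-\tfrac12N\gamma_0|t|^2\big|\le\delta(N|t|^2+\varepsilon). \tag{2.3}$$

The same holds for $W_k$, $k=1,2$, with $\int J_k'(F)f^2$ in place of $\gamma_0$. §

*Proof* Fix $\beta$ and $t$, and put $r=\max(|t|,\sqrt q/N)$. Let $X_{ij}=|z_i(\beta+t)-z_j(\beta+t)|$ if residuals $i$ and $j$ change order between $\beta$ and $\beta+t$, and let $X_{ij}=0$ otherwise. Almost surely no three residuals meet along this segment. Summing the changes of derivative at the crossings gives

$$W(\beta+t)-W(\beta)-\nabla W(\beta)^Tt=\sum_{i<j}\Big[J_0\Big(\frac{k_{ij}+1}{N+1}\Big)-J_0\Big(\frac{k_{ij}}{N+1}\Big)\Big]X_{ij},$$

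where the pair crosses at ranks $k_{ij}$ and $k_{ij}+1$.

Let $w^+(x)$ and $w^-(x)$ be the supremum and infimum of $J_0'$ within a small fixed distance of $F(x)$. By dominated convergence, that distance can be chosen to make $\int w^\pm f^2$ as close to $\gamma_0$ as we wish. On the event of Lemma 2.1, the sum above lies between the two statistics $(N+1)^{-1}\sum_{i<j}\psi^\pm_{ij}$, where

$$\psi^\pm_{ij}=\tfrac12\big(w^\pm(e_i)+w^\pm(e_j)\big)X_{ij}\,1\{|c_i|,|c_j|\le2\sqrt q\}.$$

Fix $e_1$, and fix $c_1,c_2$ of norm at most $2\sqrt q$. As a function of $e_2$, $X_{12}$ vanishes outside an interval of length $\Delta=|(c_1-c_2)^Tt|\le4\sqrt q\,r$. That interval is within $o(1)$ of $e_1$, and on it $X_{12}$ runs linearly between $0$ and $\Delta$. So $X_{12}$ has conditional mean $\frac12\Delta^2(f(e_1)+o(1))$ and conditional second moment at most $C\Delta^3$. In particular, uniformly in $\beta$ and $t$,

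$$E\psi^\pm_{12}=|t|^2\Big(\int w^\pm f^2+o(1)\Big).$$

Apply Hoeffding's decomposition to $\sum\psi_{ij}^\pm$. The first projection is bounded by $Cqr^2$ and has second moment at most $Cr^4$. By Bernstein's inequality, the linear part exceeds a given multiple of $N^2r^2$ in absolute value with probability at most $2e^{-\kappa N/q}$.

For the degenerate part,

$$\Lambda_1\le CNr^{3/2},\qquad\Lambda_2\le CN^{1/2}(\sqrt q\,r)^{3/2},\qquad\Lambda_3\le C\sqrt q\,r .$$

Take $u=10q\log N=o(\sqrt N)$ in (2.2). Since $r\ge\sqrt q/N$, the three terms divided by $N^2r^2$ are at most $Cu/\sqrt N$, $Cq^{1/2}u^{3/2}/N$ and $Cu^2/N$. All three tend to zero.

Thus (2.3), with $\delta/2$ in place of $\delta$, holds on the event of Lemma 2.1 outside a set of probability $CN^{-10q}$. Take a union over $\beta\in\Gamma$ and over an $N^{-4}$-net of at most $N^{4q}$ values of $t$. By Lemma 2.1(a), $W$ is $N^2$-Lipschitz in $\beta$, so passing to all $t$ costs $o(\varepsilon)$. The proof for $W_1$ and $W_2$ is identical. §

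The trimmed sums $T_\pm$ are rougher, and we control them only around selected points. A *level* is a multiple $m$ of $\varepsilon$ within $1/\log N$ of $x_+$. Given $\beta$ and $m$, put $u_i=z_i(\beta)-m$, and take $\operatorname{sgn}0=-1$. For a half $H$ with $n$ elements, define

$$Q_H^\pm(t,s)=\sum_{i\in H}\big(\operatorname{sgn}(u_i)(c_i^Tt+s)\pm\varepsilon-|u_i|\big)_+,\qquad V_H=\sum_{i\in H}e^{-|u_i|/\varepsilon}.$$

The functions $Q_H^\pm$ are convex in $(t,s)$.

Fix a $\delta$-net $\mathcal N$ in $B(0,5)\subset\mathbb R^{q+1}$ with at most $(11/\delta)^{q+1}$ points. Consider the conditions

$$\big|Q_H^\pm(t,s)-\tfrac12nf(x_+)(|t|^2+s^2)\big|\le\delta nr^2,\qquad V_H\le\delta nr, \tag{2.4}$$

for every level and every $(t,s)\in r\mathcal N$. We call $H$ *regular at* $(\beta,r)$ if they hold both for the data and for the reflected data $(-c_i,-e_i)$. For the reflected data the levels lie near $-x_-$, and $f(x_-)$ replaces $f(x_+)$. We call $(\beta,r)$ *regular* if both halves are regular at it.

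**Lemma 2.4** Given $\delta$, there are $K_0$ and $\kappa_0>0$ such that, for $\beta\in B$ and $K_0\varepsilon\le r\le r_0$, a half fails to be regular at $(\beta,r)$ with probability at most $e^{-\kappa_0Nr}$. §

*Proof* Let $X$ be the $i$th summand of $Q_H^\pm$, and put $v=c_i^Tt+s$. Given $c_i$, the variable $u_i$ has density $f(m+c_i^T\beta+\cdot)$. Since $f$ is bounded and continuous,

$$EX=\tfrac12f(x_+)E\big[(v\pm\varepsilon)_+^2+(-v\pm\varepsilon)_+^2\big]+o(r^2)=\tfrac12f(x_+)(|t|^2+s^2)+O(\varepsilon r)+o(r^2).$$

Also $EX^p\le CE(|v|+\varepsilon)^{p+1}\le p!\,(Cr)^{p+1}$. For large $K_0$, Bernstein's inequality shows that each instance of the first condition in (2.4) fails with probability at most $2e^{-\kappa\delta^2Nr}$.

The summands of $V_H$ lie in $[0,1]$ and have mean at most $C\varepsilon$, so the second condition obeys the same bound. There are at most $CN(11/\delta)^{q+1}$ conditions in all. Since $Nr\ge K_0q$, the union bound proves the lemma for large $K_0$. §

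**Lemma 2.5** Let $\delta$ be small enough, depending only on $J$ and $f$. Suppose that the conclusions of Lemmas 2.1 and 2.3 hold, and that $(\beta,r)$ is regular with $\beta\in\Gamma$ and $\varepsilon\le r\le r_0$.

(a) Any two subgradients of $T_+(z(\cdot))$ at points of $B(\beta,2r)$ differ by at most $CNr$. The same is true of $T_-$.

(b) There is a point $p$ such that, whenever $\|\eta\|_\infty\le\varepsilon$ and $\beta'\in B(\beta,2r)$, every slope $g$ of $D_\eta$ at $\beta'$ satisfies

$$|g-N\gamma(\beta'-p)|\le N\gamma r/8.\quad § \tag{2.5}$$

*Proof* Constants in this proof depend only on $J$ and $f$. Choose a level $m$ within $\varepsilon$ of the $\ell$th largest residual at $\beta$. Put $S=\{i:u_i>0\}$ and $\nu=\#S-\ell$. The set $S$ differs from the set of the $\ell$ largest residuals only at indices with $|u_i|\le\varepsilon$. So (2.4) gives $|\nu|\le3\delta Nr$.

The identity $T_+(y)=\min_x\{\sum_i(y_i-x)_++\ell x\}$, with $x=m+s$, gives

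$$T_+(z(\beta+t)+\eta)=\ell m+\sum_{i\in S}(u_i+\eta_i-c_i^Tt)+\min_s\{Q_\eta(t,s)-\nu s\},$$

where
$$Q_\eta(t,s)=\sum_i\big(\operatorname{sgn}(u_i)(c_i^Tt+s-\eta_i)-|u_i|\big)_+ .$$
The function $Q_\eta$ lies between $\sum_HQ_H^-$ and $\sum_HQ_H^+$. By Lemma 2.2(a), for $|t|\le3r$ and $|s|\le r$, the expression in braces is within $C\delta Nr^2$ of $\frac12Nf(x_+)(|t|^2+s^2)$.

For small $\delta$ that expression is larger at $s=\pm r$ than at $s=0$. By convexity its minimum is attained in $[-r,r]$, and is therefore within $C\delta Nr^2$ of $\frac12Nf(x_+)|t|^2$.

By Lemma 2.2(b), each subgradient of $T_+(z(\cdot)+\eta)$ at $\beta+t$, for $|t|\le2r$, is within $C\sqrt\delta Nr$ of
$$-\sum_{i\in S}c_i+Nf(x_+)t.$$
This vector does not involve $\eta$. The same argument applies to $T_-$, and (a) follows.

Lemmas 2.3 and 2.2(b) give corresponding approximations for $W_1$ and $W_2$. Combining the four, and taking $C\sqrt\delta\le\gamma/8$, proves (b). §

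### 2.3 Localization Proof

Fix $\delta$ as in Lemma 2.5, also requiring $\delta\le\gamma_0/2$ and $\delta\le\tau^2/(120\gamma_0)$. Let $\mathcal M$ be the set of points of $B$ which are local minimizers of $D_\eta$ for some $\eta$ with $\|\eta\|_\infty\le\varepsilon$.

A direct union bound over $\Gamma$ would give regularity only for $r$ of order $\varepsilon\log N$ or more. We avoid the logarithm by requiring regularity only where the gradient is small.

**Theorem 2.1** Let $A\ge A_0:=16\sup|J|/\gamma$. Under the assumptions of Section 2.1 there is a constant $K$ such that w.o.p.:

(a) if $\|\eta\|_\infty\le\varepsilon$, every minimizer of $D_\eta$ over $B$ has norm at most $r_0/2$, and so lies in $\mathcal M$;

(b) $\mathcal M\subset B(\beta_*,r_*)$ for a regular pair $(\beta_*,r_*)$ with $\beta_*\in\Gamma$ and $K\varepsilon\le r_*<2K\varepsilon$. §

*Proof* Take $K\ge\max(K_0,1)$, and consider those $j$ with $r_j\ge K\varepsilon$. We first show that w.o.p.

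$$\beta\in\Gamma_j\ \text{ and }\ |\nabla D(\beta)|\le N\gamma r_j\quad\Longrightarrow\quad(\beta,r_j)\text{ is regular}. \tag{2.6}$$

Fix $\beta\in\Gamma_j$ and a half $H$. Condition on all the errors, all the $c_i^T\beta$, and the $c_i$ with $i\in H$. This determines the ranks at $\beta$ and whether $H$ is regular.

Project $\nabla D(\beta)=-\sum_iJ(R_i/(N+1))c_i$ on a fixed $(q-1)$-dimensional subspace orthogonal to $\beta$. The projection is conditionally normal with covariance $s^2I_{q-1}$, where $s^2=\sum_{i\notin H}J(R_i/(N+1))^2$. By Lemma 2.1(d) we need only consider $s^2\ge\kappa N$. Bounding the normal density by its maximum, the conditional probability that $|\nabla D(\beta)|\le N\gamma r_j$ is at most

$$\Big(\frac{e\,(N\gamma r_j)^2}{(q-1)s^2}\Big)^{(q-1)/2}\le(Cr_j/r_0)^{q-1}.$$

By Lemma 2.4, the probability that the event of Lemma 2.1 holds and (2.6) fails at stage $j$ is at most

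$$2(5r_0/r_j)^q(Cr_j/r_0)^{q-1}e^{-\kappa_0Nr_j}\le NC^qe^{-\kappa_0Kq}.$$

Here $C$ does not depend on $K$. There are $O(\log N)$ stages, so a large $K$ proves (2.6). Lemma 2.4 also shows that $(0,r_0)$ is regular w.o.p.

Apply Lemma 2.5 at $(0,r_0)$. By Lemma 2.1(d) and the choice of $A$, we have $|\nabla D(0)|\le N\gamma r_0/8$, so $|p|\le r_0/4$. By (2.5), $D_\eta$ is strictly increasing along rays from the origin in the region $r_0/2\le|\beta|\le r_0$. This proves (a). In particular $\mathcal M$ contains a point $\hat\beta$.

Suppose now that $\beta^{(j)}\in\Gamma_j$, that $(\beta^{(j)},r_j)$ is regular, and that $\mathcal M\subset B(\beta^{(j)},r_j)$. This is true for $j=0$. Let $p$ be the point given by Lemma 2.5. Since $0$ is a slope at each local minimizer, (2.5) gives $\mathcal M\subset B(p,r_j/8)$.

Choose $\beta^{(j+1)}\in\Gamma_{j+1}$ within $r_j/4$ of $\hat\beta$. Then $\mathcal M\subset B(\beta^{(j+1)},r_{j+1})$, and (2.5) gives

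$$|\nabla D(\beta^{(j+1)})|\le N\gamma\big(\tfrac14+\tfrac18+\tfrac18\big)r_j=N\gamma r_{j+1}.$$

By (2.6) the induction continues as long as $r_{j+1}\ge K\varepsilon$. Its last stage gives (b). §

## CHAPTER 3. COUNTING THE LOCAL MINIMA

### 3.1 The Main Result

**Theorem 3.1** Assume C1, C2, J1, F1 and F2. Fix $A\ge A_0$, and let $B$ be the ball of radius $A\sqrt{q/N}$ about $\beta_0$. There are $\kappa,C>0$, depending only on $J$, $f$ and $A$, such that the following hold with probability tending to one.

(i) $D$ has at least $e^{\kappa q}$ local minimizers in $B$, any two of which are at least $\kappa q/N$ apart and trim sets that differ in at least $\kappa q$ observations.

(ii) Any two local minimizers of $D$ in $B$ are at most $Cq/N$ apart.

(iii) At most $e^{Cq}$ trimming patterns occur at local minimizers in $B$. If $J_0$ is nondecreasing, $B$ contains at most $e^{Cq}$ local minimizers. §

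For trimmed Wilcoxon or kink scores, the logarithm of the number of local minimizers in $B$ therefore has exact order $q$. The Winsorized scores $J_0$ would instead give a convex dispersion.

By (ii) and C2, the minimizers agree as estimates to within $o(N^{-1/2})$. By (i), they give exponentially many different lists of trimmed observations.

### 3.2 Preliminary Results

Let $\Omega$ be the event on which the conclusions of Lemmas 2.1 and 2.3 and Theorem 2.1 hold. It has overwhelming probability. Define

$$\Psi(\eta)=-\min_BD_\eta=\max_{\beta\in B,\ \sigma\in\mathcal P}\{\tau\sigma\cdot(z(\beta)+\eta)-W(\beta)\}, \tag{3.1}$$

and let $(\beta^\eta,\sigma^\eta)$ be a maximizing pair. The function $\Psi$ is convex, and $\tau\sigma^\eta$ is a subgradient at $\eta$. Put $\lambda=\min\{1,\tau/(30\gamma_0)\}$.

**Lemma 3.1** On $\Omega$, if $\|\eta\|_\infty\le\lambda\varepsilon$, then

$$z_i(\beta^\eta)-z_j(\beta^\eta)\ge\lambda\varepsilon\qquad\text{whenever }\sigma_i^\eta>\sigma_j^\eta. \tag{3.2}$$

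Consequently $\beta^\eta$ is a local minimizer of $D$, and $\sigma^\eta$ is its only trimming pattern. §

*Proof* Drop the superscripts. It suffices to treat $\sigma_i=\sigma_j+1$. Let $\sigma'$ be $\sigma$ with these two entries exchanged. Let $t$ have the direction of $c_i-c_j$ and length $\tau\sqrt q/(4\gamma_0N)$.

By Theorem 2.1(a), $\beta\pm t\in B$. Neither $(\beta+t,\sigma')$ nor $(\beta-t,\sigma)$ improves on $(\beta,\sigma)$ in (3.1). Adding these two inequalities gives

$$\tau\big(z_i(\beta)-z_j(\beta)+\eta_i-\eta_j\big)\ge\tau(c_i-c_j)^Tt-\big[W(\beta+t)+W(\beta-t)-2W(\beta)\big].$$

By Lemma 2.1(a), the first term on the right is at least $\tau^2\varepsilon/(4\gamma_0)$. By (2.3), applied at a point of $\Gamma$ within $N^{-4}$ of $\beta$, the bracket is at most
$$2\gamma_0N|t|^2+3\delta\varepsilon\le\big(\tfrac18+\tfrac1{40}\big)\tau^2\varepsilon/\gamma_0 .$$
Hence $z_i-z_j+\eta_i-\eta_j\ge\tau\varepsilon/(10\gamma_0)\ge3\lambda\varepsilon$, which proves (3.2).

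It follows that $D=W-\tau\sigma\cdot z$ near $\beta$. By (3.1), the interior point $\beta$ minimizes the latter function over $B$. §

**Lemma 3.2** On $\Omega$, if $\|\eta\|_\infty,\|\eta'\|_\infty\le\lambda\varepsilon$, then

$$\|\sigma^\eta-\sigma^{\eta'}\|_1\le CN|\beta^\eta-\beta^{\eta'}|\le Cq.\quad § \tag{3.3}$$

*Proof* Denote the two pairs by $(\beta,\sigma)$ and $(\beta',\sigma')$. In each tail, match the indices trimmed only by $\sigma$ with those trimmed only by $\sigma'$. Then (3.2) gives $(\sigma-\sigma')\cdot z(\beta)\ge\frac12\lambda\varepsilon\|\sigma-\sigma'\|_1$. Adding the symmetric inequality, we get

$$\lambda\varepsilon\|\sigma-\sigma'\|_1\le(\sigma-\sigma')\cdot(z(\beta)-z(\beta'))\le\Big|\sum_i(\sigma_i-\sigma_i')c_i\Big|\,|\beta-\beta'| .$$

The vector $-\sum_i\sigma_ic_i$ is the gradient of $(T_++T_-)(z(\cdot))$ at $\beta$. By Lemma 2.5(a) at $(\beta_*,r_*)$, the first factor on the right is therefore at most $CNr_*\le Cq$. Finally, $|\beta-\beta'|\le2r_*\le C\varepsilon$. §

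It remains to show that small biases change the pattern substantially. Put $b=\lambda\varepsilon/2$, let $\xi$ be a vector of independent random signs, and define the following function of the data:

$$G=E_\xi\Psi(2b\xi)-\Psi(0).$$

It satisfies $0\le G\le2\tau bN$.

We study $G$ given a blurred version of the errors. Let $\bar e_i=e_i+hU_i$, where the $U_i$ are uniform on $[-1,1]$ and independent of everything else. Let $\mathcal F$ be generated by all the $c_i$, all the $\bar e_i$, and those $e_i$ for which $\bar e_i\notin I$.

Given $\mathcal F$, the remaining errors are independent. Each has density proportional to $f$ on $I_i=[\bar e_i-h,\bar e_i+h]$, and this density varies by a factor of at most 2.

**Lemma 3.3** With probability tending to one, $E(G\mid\mathcal F)\ge\kappa q\varepsilon$. §

*Proof* By convexity, $\Psi(2b\xi)\ge\Psi(b\xi)+\tau b\,\xi\cdot\sigma^{b\xi}$ and $E_\xi\Psi(b\xi)\ge\Psi(0)$. Thus
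$$G\ge\tau b\sum_iE_\xi\big(\xi_i\sigma_i^{b\xi}\big).$$

Fix $i$. For $v\in\{-1,0,1\}$, let $\Psi_v$ be the maximum in (3.1) subject to $\sigma_i=v$, computed with $\eta_i=0$ and $\eta_k=b\xi_k$ for $k\ne i$. Put

$$\theta_i=\max\Big\{\frac{\Psi_0-\Psi_1}{\tau},\ \frac{\Psi_{-1}-\Psi_1}{2\tau}\Big\}.$$

As $\eta_i$ alone varies, $\Psi=\max_v(\Psi_v+\tau v\eta_i)$. So the optimal $\sigma_i$ is nondecreasing in $\eta_i$, equals $1$ for $\eta_i>\theta_i$, and is at most $0$ for $\eta_i<\theta_i$. Averaging over $\xi_i$ gives

$$G\ge\tfrac12\tau b\sum_iP_\xi(|\theta_i|<b). \tag{3.4}$$

Regard $\theta_i$ as a function of $e_i$, with everything else fixed. It is always $C$-Lipschitz. Let $Z_i$ be the indicator that $\bar e_i\in I$ and that this function has a zero in $I_i$.

The variable $Z_i$ is determined by $\mathcal F$, $\xi$ and the errors other than $e_i$. Given these, the probability that $|\theta_i|<b$ is at least $\kappa Z_ib/h$. Hence (3.4) gives

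$$E(G\mid\mathcal F)\ge\kappa\frac{b^2}h\,E\Big(\sum_iZ_i\Bigm|\mathcal F\Big). \tag{3.5}$$

We claim that $\sum_iZ_i\ge\kappa Nh$ with probability tending to one. Fix data in $\Omega$ and fix $\xi$. Let $(\beta,\sigma)$ be optimal for the bias $b\xi$, and let $y^*$ be the $\ell$th largest coordinate of $y=z(\beta)+b\xi$.

By Lemma 2.1(b,c), at least $\kappa Nh$ indices satisfy
$$y^*-h/8\le z_i(\beta)\le y^*-h/16.$$
Since $b=o(h)$, each such index has $y_i<y^*$. It also has $e_i=x_++o(1)$, and so $\sigma_i=0$.

Raise the bias of such an index by more than $y^*-y_i$. The pair $(\beta,\sigma)$ remains best among pairs with $\sigma_i\le0$. But it is now improved by exchanging $i$ with the lowest member of the upper trimmed set. Therefore
$$b\xi_i\le\theta_i\le b\xi_i+y^*-y_i,$$
and in particular $|\theta_i|\le h/4$.

Now move $e_i$ by $s$, where $|s|\le h$. By Lemma 2.1(b), $W(\beta')$ changes by $(J_0(F(e_i))+o(1))s$, uniformly in $\beta'\in B$. So $\Psi_v$ changes by $(\tau v-J_0(F(e_i))+o(1))s$, and $\theta_i$ changes by $(-1+o(1))s$. Thus $\theta_i$ has a zero within $h/2$ of $e_i$.

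For each of these indices, then, $Z_i=1$ whenever $|U_i|\le\frac12$. The $U_i$ are independent of the data and of $\xi$, and $Nh\to\infty$. This proves the claim.

The conditional probability of the claimed event given $\mathcal F$ is therefore at least $\frac12$ with probability tending to one. So (3.5) yields $E(G\mid\mathcal F)\ge\kappa Nb^2$, and $Nb^2=\lambda^2q\varepsilon/4$. §

**Lemma 3.4** $E\operatorname{Var}(G\mid\mathcal F)=o(q^2\varepsilon^2)$. §

*Proof* For fixed regressors, each $\Psi(\eta)$ is Lipschitz in the error vector, with partial derivatives bounded by $C$. The Poincaré inequality for a product of nearly uniform laws on intervals of length $2h$ gives

$$E\operatorname{Var}(G\mid\mathcal F)\le Ch^2E|\nabla_eG|^2 .$$

Almost surely, the finitely many functions $\Psi(\eta)$ that occur in $G$ are differentiable at the observed errors. Hold the maximizing pair in (3.1) fixed, and move $e_i$ in either direction. This shows that $\partial\Psi(\eta)/\partial e_i$ lies between two numbers of the form
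$$\tau\sigma_i^\eta-J_0\big(R/(N+1)\big),$$
where $R$ is a rank of $z_i(\beta^\eta)$ under some breaking of ties.

On $\Omega$, each residual changes by at most $C\sqrt q\,\varepsilon$ between $\beta^0$ and $\beta^\eta$. By Lemma 2.1(c), each rank then changes by at most $Cq^{3/2}$, however ties are broken. Hence

$$\Big|\frac{\partial}{\partial e_i}\big(\Psi(\eta)-\Psi(0)\big)\Big|\le\tau|\sigma_i^\eta-\sigma_i^0|+Cq^{3/2}/N .$$

By (3.3) and C2, $|\nabla_eG|^2\le C(q+q^3/N)\le Cq$ on $\Omega$. Off $\Omega$ it is at most $CN$. So the expected conditional variance is at most
$$Ch^2q=C\varepsilon^2q^{3/2}\log N=o(q^2\varepsilon^2).\quad §$$

### 3.3 Proof of the Main Result

*Proof of (i).* By Lemmas 3.3 and 3.4 and Chebyshev's inequality, with probability tending to one $\Omega$ holds and $G\ge\kappa q\varepsilon$. Fix such data.

Let $\mathcal S$ be the set of patterns $\sigma^{2b\xi}$, $\xi\in\{-1,1\}^N$. Since $\Psi(2b\xi)-\Psi(0)\le2\tau b\,\xi\cdot\sigma^{2b\xi}$, there is a constant $\kappa_1>0$ such that

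$$E_\xi\max_{\sigma\in\mathcal S}\xi\cdot\sigma\ge G/(2\tau b)\ge2\kappa_1q .$$

Let $\mathcal S'$ be a maximal subset of $\mathcal S$ whose members are at least $\kappa_1q$ apart in $\|\cdot\|_1$. Replacing $\mathcal S$ by $\mathcal S'$ lowers the maximum by at most $\kappa_1q$.

By (3.3), $|\sigma-\sigma^0|^2\le Cq$ for all $\sigma\in\mathcal S$. The usual bound for a maximum of sub-Gaussian variables now gives

$$\kappa_1q\le E_\xi\max_{\sigma\in\mathcal S'}\xi\cdot(\sigma-\sigma^0)\le\sqrt{2Cq\log\#\mathcal S'} .$$

Thus $\#\mathcal S'\ge e^{\kappa q}$.

By Lemma 3.1, each member of $\mathcal S'$ is the pattern of a local minimizer of $D$ in $B$. By (3.3), these minimizers are at least $\kappa q/N$ apart. By Lemma 2.1(b), no observation passes from one trimmed tail to the other within $B$. So $\|\sigma-\sigma'\|_1$ is the number of observations trimmed by exactly one of the two patterns.

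*Proof of (ii).* This is contained in Theorem 2.1(b).

*Proof of (iii).* Work on $\Omega$, and take $u_i$, $S$ and $\nu$ from the proof of Lemma 2.5 at $(\beta_*,r_*)$. Let $S_*$ be the upper trimmed set at $\beta_*$. Let $S'$ be an upper trimmed set at a local minimizer $\beta\in B$, so that $|\beta-\beta_*|\le r_*$.

We have $\sum_{S'}z_i(\beta)\ge\sum_{S_*}z_i(\beta)$. Together with Lemma 2.5(a), this gives

$$\sum_{S_*}u_i-\sum_{S'}u_i\le\Big|\sum_{S_*}c_i-\sum_{S'}c_i\Big|\,r_*\le CNr_*^2 .$$

Also $\sum_Su_i-\sum_{S_*}u_i\le|\nu|\varepsilon$. Hence
$$\sum_{i\in S\triangle S'}|u_i|=\sum_Su_i-\sum_{S'}u_i\le Cq\varepsilon.$$
The number of sets $S'$ with this property is at most

$$e^{Cq}\prod_i\big(1+e^{-|u_i|/\varepsilon}\big)\le\exp\Big(Cq+\sum_HV_H\Big),$$

and $\sum_HV_H\le Cq$ by (2.4). The lower tail is treated in the same way. This bounds the number of patterns.

Finally, let $J_0$ be nondecreasing. For each $\sigma$, the function $W-\tau\sigma\cdot z$ is convex in $\beta$. It dominates $D$, with equality wherever $\sigma$ is a trimming pattern. A local minimizer of $D$ with pattern $\sigma$ therefore minimizes it globally. It suffices to show that, almost surely, none of these convex functions has two minimizers.

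Suppose one does, so that a whole segment consists of minimizers. Choose an interior point of the segment at which the only ties are those that persist along it. The differences $c_i-c_j$ of the tied pairs span a proper subspace. In directions orthogonal to that subspace the function is locally affine, and hence locally constant. So, for some ranking $\pi$, the vector

$$\sum_i\Big(J_0\Big(\frac{\pi(i)}{N+1}\Big)-\tau\sigma_i\Big)c_i$$

lies in the span of at most $q-1$ differences $c_i-c_j$.

These differences involve fewer than $2q$ indices. On the other hand, at least $\kappa N$ ranks $k$ have $0<|J_0(k/(N+1))|<\tau$. So some index not involved in the differences has a nonzero coefficient. For each of the finitely many choices of $\pi$, $\sigma$ and differences, the stated event therefore has probability zero. §

## CHAPTER 4. FUTURE WORK

### 4.1 Possible Extensions

The jump in $J$ is essential to our proof. It makes the exchange in Lemma 3.1 move $\beta$ a distance of order $\sqrt q/N$, over which $W$ is already nearly quadratic. For a continuous non-monotone score, such as the untrimmed Cauchy score, the convex and concave creases of $D$ have comparable size. We do not know whether a typical sample then has exponentially many local minima.

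Theorem 3.1 does not identify the constant in the exponent, and it says nothing about minima outside $B$. It also leaves open fixed designs and dimensions outside the range C2. Normality of the regressors enters most seriously in the proof of (2.6), so a substitute for that step would be the first requirement for other designs.
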